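# A Short Proof of the Robust Representation of Risk Measures on Orlicz Hearts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a convex monetary risk measure on the Orlicz heart of a real-valued Young function, and suppose that its domain has non-empty algebraic interior. Cheridito and Li proved that it is finite everywhere, that it is a maximum of penalized expectations, and that its penalty functions grow at least linearly in the Orlicz norm. We give a short proof of their full theorem, including local Lipschitz-continuity and the description of the minimal penalty function. The starting point is an estimate that needs no convexity: the risk measure is bounded above on every ball of a certain fixed radius. This gives finiteness at once, the growth condition by exchanging two suprema, and the maximizing measure as a supporting hyperplane of the acceptance set. We quote only the separation theorem and three textbook facts about Orlicz hearts.

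**Key Words:** convex monetary risk measures, coherent risk measures, acceptance sets, robust representations, Orlicz hearts

## 1 Introduction

The coherent risk measures of Artzner et al. (1999) and the convex risk measures of Föllmer and Schied (2002) and Frittelli and Rosazza Gianin (2002) are commonly studied through representations of the form

$$\rho(X)=\sup_{\mathbb Q}\{\mathrm E_{\mathbb Q}[-X]-\gamma(\mathbb Q)\}. \tag{1.1}$$

For bounded positions, a representation by $\sigma$-additive measures requires a continuity assumption. Cheridito and Li (2009) found that on an Orlicz heart an algebraic assumption suffices. If the domain of a convex monetary risk measure $\rho$ has non-empty algebraic interior, then $\rho$ is real-valued, (1.1) holds with a maximum for the minimal penalty function, and this function grows at least linearly in the Orlicz norm. It is also the greatest convex, weak\* lower semicontinuous minorant of every penalty function that represents $\rho$. This is their Theorem 4.6. Throughout, we use the numbering of the June 2007 version of their paper.

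The original proof has several stages. A series argument shows that the domain has an interior point. The theorem of Ruszczyński and Shapiro (2006) on monotone convex functionals gives continuity and subgradients at such points. The lower semicontinuous hull of $\rho$ is then represented by biconjugation. A second series argument, involving three sequences, yields the growth condition and hence the finiteness of the hull. Finally, a separation argument carries finiteness back to $\rho$.

The closest later work we know is Farkas et al. (2014). Their Theorem 3.5 and Proposition 3.6 give a simpler proof of finiteness, without convexity, when the acceptance set has non-empty algebraic interior, and their Theorem 3.10 treats continuity. More general versions of the automatic continuity theorem are proved in Biagini and Frittelli (2009) and Gao and Xanthos (2024). These results concern finiteness and continuity. To reach the full theorem from them, one still has to produce the maximizing measures, the growth condition and the minimal penalty function.

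Our simplification is to transport an upper bound across the space, instead of mere finiteness. Lemma 3.1 shows that $\rho$ is bounded above on every ball of some fixed radius $r$. This includes finiteness. For the ball around $0$, it is precisely the growth condition with slope $r$. It also gives the acceptance set an interior point, which is all that is needed to find a maximizing measure. The automatic continuity theorem, the subdifferentiability theorem, the lower semicontinuous hull and the second series argument therefore drop out, and the representation is obtained without using continuity of $\rho$. The individual devices are known and are credited where they appear. What we contribute is the reduction of the theorem to this one estimate.

Section 2 fixes the notation and lists every result that we quote. Section 3 proves the estimate. Section 4 derives the theorem, its companion on penalty functions, and the coherent case.

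## 2 Notation and definitions

We work on an arbitrary probability space $(\Omega,\mathcal F,\mathbb P)$ and identify random variables that agree almost surely. Fix a real-valued Young function, that is, a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(x)\to\infty$ as $x\to\infty$. Put $\Psi(y):=\sup_{x\ge0}\{xy-\Phi(x)\}$. The Orlicz heart of $\Phi$ and the Orlicz space of $\Psi$ are

$$\begin{aligned}
M^\Phi&:=\{X:\mathrm E_{\mathbb P}[\Phi(c|X|)]<\infty\text{ for all }c>0\},\\
L^\Psi&:=\{\xi:\mathrm E_{\mathbb P}[\Psi(c|\xi|)]<\infty\text{ for some }c>0\}.
\end{aligned}$$

The heart carries the Luxemburg norm $\|X\|_\Phi:=\inf\{\lambda>0:\mathrm E_{\mathbb P}[\Phi(|X|/\lambda)]\le1\}$. We write $B_r(X)$ for the closed ball in $M^\Phi$ with center $X$ and radius $r$.

The following facts also underlie the original proof; see Chapter 2 of Edgar and Sucheston (1992), in particular Theorems 2.1.14 and 2.2.11.

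**(O1)** $M^\Phi$ is a Banach lattice. Thus, if $\sum_n\|X_n\|_\Phi<\infty$, then $\sum_n|X_n|$ converges in $M^\Phi$ and dominates each $|X_n|$.

**(O2)** $L^\infty$ is a dense subspace of $M^\Phi$.

**(O3)** Under the pairing $\mathrm E_{\mathbb P}[\xi X]$, the dual of $M^\Phi$ is $L^\Psi$. The dual norm is the Orlicz norm $\|\xi\|_\Phi^*=\sup_{X\in B_1(0)}\mathrm E_{\mathbb P}[\xi X]$.

We use the separation theorem in its two usual forms; see Section 1.1 of Zălinescu (2002). Let $A$ be a non-empty convex subset of a real locally convex space.

**(H1)** If $A$ has non-empty interior and $x$ is not an interior point of $A$, there is a continuous linear functional $\ell\ne0$ with $\ell(x)\le\inf_A\ell$.

**(H2)** If $A$ is closed and $x\notin A$, there is a continuous linear functional $\ell$ with $\sup_A\ell<\ell(x)$.

**Definition 2.1** *A monetary risk measure on $M^\Phi$ is a map $\rho:M^\Phi\to(-\infty,\infty]$ with $\rho(0)\in\mathbb R$ that satisfies*

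**(M)** *$\rho(X)\ge\rho(Y)$ whenever $X\le Y$,*

**(T)** *$\rho(X+m)=\rho(X)-m$ for $m\in\mathbb R$.*

*It is coherent if it is also convex and positively homogeneous.*

Let $\operatorname{dom}\rho:=\{X:\rho(X)<\infty\}$. A point $X_0$ belongs to the algebraic interior $\operatorname{core}(\operatorname{dom}\rho)$ if for each $Z\in M^\Phi$ there is an $\varepsilon>0$ such that $\rho(X_0+tZ)<\infty$ for $0\le t\le\varepsilon$.

Let $\mathcal D^\Psi$ be the set of probability measures $\mathbb Q\ll\mathbb P$ with density in $L^\Psi$. We identify $\mathbb Q$ with its density. The set $\mathcal D^\Psi$ is convex and $\sigma(L^\Psi,M^\Phi)$-closed, since it is defined by the conditions $\mathrm E_{\mathbb P}[\xi]=1$ and $\mathrm E_{\mathbb P}[\xi1_F]\ge0$, $F\in\mathcal F$.

**Definition 2.2** *A penalty function is a map $\gamma:\mathcal D^\Psi\to(-\infty,\infty]$ with $\inf\gamma\in\mathbb R$. It induces the convex monetary risk measure*

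$$\rho_\gamma(X):=\sup_{\mathbb Q\in\mathcal D^\Psi}\{\mathrm E_{\mathbb Q}[-X]-\gamma(\mathbb Q)\},\quad X\in M^\Phi.$$

*It satisfies the growth condition* (G) *if, for some $a\in\mathbb R$ and $b>0$,*

$$\gamma(\mathbb Q)\ge a+b\|\mathbb Q\|_\Phi^*\quad\text{for all }\mathbb Q\in\mathcal D^\Psi.$$

Finally, for a monetary risk measure $\rho$ we set

$$\rho^\#(\mathbb Q):=\sup_{X\in M^\Phi}\{\mathrm E_{\mathbb Q}[-X]-\rho(X)\},\quad\mathbb Q\in\mathcal D^\Psi. \tag{2.1}$$

## 3 Acceptance sets

The acceptance set of $\rho$ is $\mathcal C:=\{X\in M^\Phi:\rho(X)\le0\}$. The next lemma says that every ball of a certain radius can be moved into $\mathcal C$ by adding cash.

The first half of the proof is the classical series argument for the continuity of positive functionals. Variants appear in Lemma 4.1 of Cheridito and Li (2009) and in Gao and Xanthos (2024). Approximation by bounded positions, which forms the second half, is used to prove finiteness in Theorem 4.5 of Cheridito and Li (2009) and Theorem 3.5 of Farkas et al. (2014). We apply it to a whole ball at once.

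**Lemma 3.1** *Let $\rho$ be a monetary risk measure on $M^\Phi$ with $\operatorname{core}(\operatorname{dom}\rho)\ne\emptyset$. Then there is an $r>0$ such that*

$$\sup_{Y\in B_r(X)}\rho(Y)<\infty\quad\text{for every }X\in M^\Phi.$$

*In particular, $\rho$ is real-valued and $\mathcal C$ has non-empty interior.*

*Proof.* Let $X_0\in\operatorname{core}(\operatorname{dom}\rho)$, and suppose that $\rho$ is not bounded above on any ball around $X_0$. Choose $Y_n$ with $\|Y_n\|_\Phi\le4^{-n}$ and $\rho(X_0+Y_n)\ge n$. By (O1), $Z:=\sum_{n\ge1}2^n|Y_n|$ lies in $M^\Phi$, so $\rho(X_0-\varepsilon Z)<\infty$ for some $\varepsilon>0$. For all large $n$ we have $-\varepsilon Z\le Y_n$, and (M) gives $\rho(X_0-\varepsilon Z)\ge n$, a contradiction. Hence $\rho\le c$ on $B_{2r}(X_0)$ for some $c\in\mathbb R$ and $r>0$.

Given $X\in M^\Phi$, use (O2) to choose $W\in L^\infty$ with $\|X+W-X_0\|_\Phi\le r$. If $Y\in B_r(X)$, then $Y+W\in B_{2r}(X_0)$. So, by (M) and (T),

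$$\rho(Y)\le\rho(Y+W)+\|W\|_\infty\le c+\|W\|_\infty=:m.$$

This is the required bound. By (T), it also shows that $B_r(X+m)\subset\mathcal C$. □

## 4 Robust representations

### 4.1 Convex monetary risk measures

Let $\gamma$ be a penalty function and $b>0$. Exchanging two suprema gives

$$\sup_{X\in B_b(0)}\rho_\gamma(X)=\sup_{\mathbb Q\in\mathcal D^\Psi}\{b\|\mathbb Q\|_\Phi^*-\gamma(\mathbb Q)\}. \tag{4.1}$$

Thus (G) holds if and only if $\rho_\gamma$ is bounded above on some ball around $0$. This is an instance of the classical duality between local boundedness and growth of the conjugate, due to Moreau and to Rockafellar (1966). Together with Lemma 3.1, it gives Theorem 4.5 of Cheridito and Li (2009).

**Theorem 4.1** *For a penalty function $\gamma$, the following are equivalent:*

(i) *$\gamma$ satisfies* (G).

(ii) *$\operatorname{core}(\operatorname{dom}\rho_\gamma)\ne\emptyset$.*

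(iii) *$\rho_\gamma$ is real-valued and locally Lipschitz-continuous with respect to $\|\cdot\|_\Phi$.*

*Proof.* By (4.1), (i) implies (ii). By Lemma 3.1 and (4.1), (ii) implies (i). Clearly, (iii) implies (ii).

The implication from (ii) to (iii) is the usual comparison of slopes. Write $\rho=\rho_\gamma$ and fix $X$. By Lemma 3.1, $\rho$ is real-valued and $\rho\le m$ on $B_{2\delta}(X)$ for some $m\in\mathbb R$ and $\delta>0$. For distinct $Y,Y'\in B_\delta(X)$, the point $Z:=Y+\delta(Y-Y')/\|Y-Y'\|_\Phi$ lies in $B_{2\delta}(X)$, and $Y$ lies between $Y'$ and $Z$. Convexity gives $\rho(Y)\ge2\rho(X)-\rho(2X-Y)\ge2\rho(X)-m$ and

$$\frac{\rho(Y)-\rho(Y')}{\|Y-Y'\|_\Phi}\le\frac{\rho(Z)-\rho(Y)}{\delta}\le\frac{2(m-\rho(X))}{\delta}.$$

Exchanging $Y$ and $Y'$ proves (iii). □

We come to the main result, Theorem 4.6 of Cheridito and Li (2009). With Lemma 3.1 in hand, part (i) follows by separating a point from the acceptance set, as Föllmer and Schied (2004, Section 4.2) do for bounded positions; see also Farkas et al. (2015). For part (iii) we adapt the usual proof of the biconjugation theorem, which is short here because $\gamma$ is bounded below.

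**Theorem 4.2** *Let $\rho:M^\Phi\to(-\infty,\infty]$ be a convex monetary risk measure with $\operatorname{core}(\operatorname{dom}\rho)\ne\emptyset$. Then:*

(i) *$\rho$ is real-valued, and*

$$\rho(X)=\max_{\mathbb Q\in\mathcal D^\Psi}\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\}\quad\text{for all }X\in M^\Phi. \tag{4.2}$$

(ii) *$\rho^\#$ is a penalty function satisfying* (G)*, and $\rho$ is locally Lipschitz-continuous.*

(iii) *For every penalty function $\gamma$ with $\rho_\gamma=\rho$, the greatest convex, $\sigma(L^\Psi,M^\Phi)$-lower semicontinuous minorant of $\gamma$ is $\rho^\#$.*

*Proof.* (i) By Lemma 3.1, $\rho$ is real-valued and the convex set $\mathcal C$ has non-empty interior. Fix $X\in M^\Phi$. The position $\bar X:=X+\rho(X)$ belongs to $\mathcal C$. It is not an interior point, because $\rho(\bar X-\varepsilon)=\varepsilon$ for all $\varepsilon>0$. By (H1) and (O3), there is a $\xi\in L^\Psi\setminus\{0\}$ with

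$$\mathrm E_{\mathbb P}[\xi\bar X]\le\mathrm E_{\mathbb P}[\xi Z]\quad\text{for all }Z\in\mathcal C.$$

The choice $Z=\bar X+1_{\{\xi<0\}}$ shows that $\xi\ge0$. After scaling, $\xi$ is therefore the density of some $\mathbb Q_X\in\mathcal D^\Psi$. The choice $Z=Y+\rho(Y)$ now gives

$$\mathrm E_{\mathbb Q_X}[-Y]-\rho(Y)\le\mathrm E_{\mathbb Q_X}[-X]-\rho(X)\quad\text{for all }Y\in M^\Phi.$$

This means that $\rho(X)=\mathrm E_{\mathbb Q_X}[-X]-\rho^\#(\mathbb Q_X)$. By (2.1), $\rho(X)\ge\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)$ for every $\mathbb Q\in\mathcal D^\Psi$. So (4.2) holds.

(ii) Taking $X=0$ in (4.2) gives $\min\rho^\#=-\rho(0)\in\mathbb R$. Hence $\rho^\#$ is a penalty function that induces $\rho$, and Theorem 4.1 applies.

(iii) As a supremum of continuous affine functions, $\rho^\#$ is convex and $\sigma(L^\Psi,M^\Phi)$-lower semicontinuous. Moreover, $\rho=\rho_\gamma$ and (2.1) give $\rho^\#\le\gamma$. Adding a constant to $\gamma$ adds the same constant to $(\rho_\gamma)^\#$, so we may assume that $\gamma\ge0$.

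Let $\beta\le\gamma$ be convex and $\sigma(L^\Psi,M^\Phi)$-lower semicontinuous on $\mathcal D^\Psi$. Take $\mathbb Q_0\in\mathcal D^\Psi$ and a real number $t<\beta(\mathbb Q_0)$. It suffices to show that $t<\rho^\#(\mathbb Q_0)$.

The epigraph of $\beta$ is a non-empty, closed, convex subset of $(L^\Psi,\sigma(L^\Psi,M^\Phi))\times\mathbb R$. It contains the epigraph of $\gamma$ but not the point $(\mathbb Q_0,t)$. By (H2), there are $X\in M^\Phi$ and $s,\alpha\in\mathbb R$ such that

$$\mathrm E_{\mathbb Q}[-X]-su\le\alpha<\mathrm E_{\mathbb Q_0}[-X]-st\quad\text{whenever }\gamma(\mathbb Q)\le u<\infty. \tag{4.3}$$

Letting $u\to\infty$ shows that $s\ge0$. Since only $u\ge0$ occurs, (4.3) remains true if $s$ is increased slightly. So we may assume that $s>0$ and, after scaling, that $s=1$. The first inequality in (4.3) then says that $\rho(X)=\rho_\gamma(X)\le\alpha$. The second gives

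$$t<\mathrm E_{\mathbb Q_0}[-X]-\alpha\le\mathrm E_{\mathbb Q_0}[-X]-\rho(X)\le\rho^\#(\mathbb Q_0).\qquad\square$$

### 4.2 Coherent risk measures

For a non-empty set $\mathcal R\subset\mathcal D^\Psi$, let $\delta_{\mathcal R}$ be the penalty function that equals $0$ on $\mathcal R$ and $\infty$ elsewhere. It induces the coherent risk measure $\rho_{\mathcal R}(X):=\sup_{\mathbb Q\in\mathcal R}\mathrm E_{\mathbb Q}[-X]$. Specializing to such penalty functions recovers Corollaries 4.7 and 4.8 of Cheridito and Li (2009), by essentially their deductions.

**Corollary 4.3** *For a non-empty set $\mathcal R\subset\mathcal D^\Psi$, the following are equivalent:*

(i) *$\mathcal R$ is $\|\cdot\|_\Phi^*$-bounded.*

(ii) *$\operatorname{core}(\operatorname{dom}\rho_{\mathcal R})\ne\emptyset$.*

(iii) *$\rho_{\mathcal R}$ is real-valued and Lipschitz-continuous with respect to $\|\cdot\|_\Phi$.*

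*Proof.* Condition (i) is (G) for $\delta_{\mathcal R}$, so it is equivalent to (ii) by Theorem 4.1. Under (i), $\rho_{\mathcal R}$ is a supremum of linear functionals with uniformly bounded norms, which gives (iii). Clearly, (iii) implies (ii). □

**Corollary 4.4** *Let $\rho$ be a coherent risk measure on $M^\Phi$ with $\operatorname{core}(\operatorname{dom}\rho)\ne\emptyset$ and acceptance set $\mathcal C$. Then $\rho$ is real-valued, the convex set*

$$\mathcal Q:=\{\mathbb Q\in\mathcal D^\Psi:\mathrm E_{\mathbb Q}[Z]\ge0\text{ for all }Z\in\mathcal C\}$$

*is bounded in the Orlicz norm, and $\rho(X)=\max_{\mathbb Q\in\mathcal Q}\mathrm E_{\mathbb Q}[-X]$ for all $X\in M^\Phi$. Every $\mathcal R\subset\mathcal D^\Psi$ with $\rho_{\mathcal R}=\rho$ has $\mathcal Q$ as its $\sigma(L^\Psi,M^\Phi)$-closed convex hull.*

*Proof.* By Lemma 3.1, $\rho$ is real-valued. Since $\rho\le0$ on $\mathcal C$ and $X+\rho(X)\in\mathcal C$ for all $X$, we have $\rho^\#(\mathbb Q)=\sup_{Z\in\mathcal C}\mathrm E_{\mathbb Q}[-Z]$. As $\mathcal C$ is a cone, this means that $\rho^\#=\delta_{\mathcal Q}$. Parts (i) and (ii) of Theorem 4.2 give the representation and the boundedness of $\mathcal Q$.

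Now let $\rho=\rho_{\mathcal R}$, and let $\mathcal H$ be the closed convex hull of $\mathcal R$. Part (iii) gives $\delta_{\mathcal H}\le\delta_{\mathcal Q}\le\delta_{\mathcal R}$, that is, $\mathcal R\subset\mathcal Q\subset\mathcal H$. Since $\mathcal Q$ is closed and convex, $\mathcal Q=\mathcal H$. □
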